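# Degeneracy of stable fixed points in learning determinantal point processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting the kernel of a determinantal point process (DPP) by maximum likelihood can produce rank-deficient estimates. This has been attributed to the projection step in gradient ascent, a step that the Picard iteration of Mariet and Sra avoids. We ask how much data is needed before that iteration has any well-conditioned stable fixed point. Consider $n$ samples from any DPP on $N$ items whose marginal kernel has spectrum bounded away from $0$ and $1$. We show that: (a) for $n=o(N)$, every local maximum of the likelihood is nearly a projection; (b) for $n$ up to order $N^2/\log N$, every local maximum has at least order $N/\log^2N$ eigenvalues near $0$ or $1$; and (c) from almost every start, the condition number of the Picard iterates is eventually at least of order $N/\sqrt n$. The sample size in (b) is optimal up to logarithmic factors. The proofs start from two explicit inequalities that hold for arbitrary training data.

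## 1 Introduction

Determinantal point processes model random subsets whose elements repel one another (Kulesza and Taskar, 2012). A DPP on $N$ items is specified by an $N\times N$ kernel, which is commonly learned by maximizing the likelihood of observed subsets. Global maximization is NP-hard (Grigorescu et al., 2022), so practical methods look for local maxima.

Gillenwater et al. (2014) observed that projected gradient ascent can truncate many eigenvalues of the kernel, and they designed an EM method that needs no projection. Our starting point is the simpler method of Mariet and Sra (2015). They treat the constraint set as open and solve the stationarity equation by a Picard iteration that stays positive definite. Kawashima and Hino (2023) later gave another monotone update for full-rank kernels.

Keeping the iterates positive definite protects against degeneracy only if there is a nondegenerate point for them to approach. When does such a point exist?

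The closest earlier results do not say how the answer depends on dimension. Brunel et al. (2017) compute the Hessian of the expected likelihood, prove consistency for fixed $N$ as $n\to\infty$, and exhibit kernels with exponentially large asymptotic variance. Friedman et al. (2023) count the complex critical points. Castella and Pesquet (2026) give conditions under which the maximum is attained for a finite sample, and they advocate regularization.

We show that, up to logarithmic factors, $N^2$ observations are necessary. With fewer, every local maximum has almost linearly many extreme eigenvalues, whichever algorithm finds it. This holds for each true kernel with spectrum bounded away from $0$ and $1$, even for independent fair coins. Counting parameters does not explain it: a Gaussian covariance matrix has as many parameters, and its maximum likelihood estimate is well conditioned after $O(N)$ samples when the truth is.

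The main observation concerns the linearized Picard map. At a stable fixed point it is governed by a positive semidefinite operator on a space of dimension about $N^2/2$, whose trace is only $O(N)$ for typical data. We show that such an operator cannot accommodate the sampling noise in the pairwise correlations, whose total size is of order $N^2/\sqrt n$, unless the kernel degenerates.

### 1.1 Background and problem setup

Let $\mathcal Y=\{1,\dots,N\}$. All kernels are real and symmetric. A marginal kernel $0\preceq K\preceq I$ defines the DPP

$$\mathcal P_K(Y)=|\det(K-I_{Y^c})|,\qquad Y\subseteq\mathcal Y,$$

where $I_S$ is the coordinate projection onto $S$. If $0\prec K\prec I$, we call $K$ *interior* and put $L=K(I-K)^{-1}$. Then $\mathcal P_K(Y)=\det(L_Y)/\det(I+L)$.

Under $\mathcal P_K$, the size $|Y|$ is distributed as a sum of independent Bernoulli variables whose means are the eigenvalues of $K$ (Hough et al., 2006). Its variance is

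$$v(K)=\operatorname{tr}W,\qquad W=K(I-K).$$

This quantity vanishes exactly when $K$ is a projection.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and trace norms, and $|\cdot|_p$ for the entrywise $\ell_p$ norm of a vector or matrix. The indicator vector of $Y$ is $x_Y$.

### 1.2 The Picard iteration

Let $\hat{\mathbb E}$ denote the average over training sets $Y_1,\dots,Y_n$. Write $\bar s$ and $\sigma^2$ for the empirical mean and variance of $|Y|$, and $\hat\Sigma$ for the empirical covariance matrix of $x_Y$. The learning problem is

$$\max_{0\preceq K\preceq I}\ \phi,\qquad \phi=\hat{\mathbb E}\log\mathcal P_K(Y).\tag{1.1}$$

Local maxima are understood to have finite likelihood, and they may lie on the boundary. With $U_Y$ the $N\times|Y|$ indicator matrix, the Picard iteration is

$$L_{k+1}=L_k+L_k\Delta(L_k)L_k,\qquad \Delta(L)=\nabla_L\phi=\hat{\mathbb E}\,[U_YL_Y^{-1}U_Y^\top]-(I+L)^{-1}.\tag{1.2}$$

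Mariet and Sra prove that it preserves $L\succ0$ and never decreases $\phi$.

## 2 Stable kernels

We first express optimality in a form that remains meaningful on the boundary. Whenever $\mathcal P_K(Y)>0$, define

$$R_Y=(K-I_{Y^c})^{-1},\qquad A_Y=W^{1/2}R_YW^{1/2},\qquad P_Y=K+A_Y.$$

For interior $K$, differentiate $\log\mathcal P_K(Y)$ in both parametrizations, using $dK=(I-K)\,dL\,(I-K)$. This gives

$$U_YL_Y^{-1}U_Y^\top-(I+L)^{-1}=(I-K)R_Y(I-K).$$

Multiplying on both sides by $L^{1/2}$, we obtain

$$P_Y=L^{1/2}U_YL_Y^{-1}U_Y^\top L^{1/2},\qquad \operatorname{diag}(L^{-1/2}P_YL^{1/2})=x_Y.\tag{2.1}$$

Thus $P_Y$ is the orthogonal projection onto $L^{1/2}\mathbb R^Y$. By continuity, it is also an orthogonal projection of rank $|Y|$ when $K$ is on the boundary. Expanding $P_Y^2=P_Y$ for interior $K$, and again using continuity, gives

$$R_YWR_Y=I+R_Y(\tfrac12I-K)+(\tfrac12I-K)R_Y.\tag{2.2}$$

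Since $K-I_{Y^c}=(K-\frac12I)+\frac12(I_Y-I_{Y^c})$, it follows that

$$\epsilon I\preceq K\preceq(1-\epsilon)I\quad\Longrightarrow\quad\|R_Y\|\le\epsilon^{-1},\quad\|W^{1/2}R_Y\|^2\le1+\epsilon^{-1}.\tag{2.3}$$

Define a self-adjoint operator on symmetric matrices by $T(H)=\hat{\mathbb E}[A_YHA_Y]$. We call a kernel of finite likelihood *stable* if

$$\hat{\mathbb E}A_Y=0,\qquad T\succeq0,\qquad\hat{\mathbb E}\|R_YW^{1/2}\|_F^2\le N.\tag{2.4}$$

**Proposition 2.1.** *Every local maximum of (1.1) is stable. An interior kernel is stable if and only if $L$ is a fixed point of (1.2) at which the Jacobian has no eigenvalue greater than $1$.*

*Proof.* The kernel $K+tW^{1/2}HW^{1/2}$ is feasible for $|t|\,\|H\|\le1$, because $W\preceq K$ and $W\preceq I-K$. Along this path, $\phi$ changes by

$$\hat{\mathbb E}\log\det(I+tA_YH)=t\langle\hat{\mathbb E}A_Y,H\rangle-\tfrac12t^2\langle H,T(H)\rangle+O(t^3).$$

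This gives the first two conditions at a local maximum. The direction $I-2K$ is also feasible, so $\hat{\mathbb E}\operatorname{tr}(R_Y(I-2K))\le0$. Taking traces in (2.2) gives the third condition.

For interior $K$ we have $L^{1/2}\Delta L^{1/2}=\hat{\mathbb E}A_Y$, so the first condition is the fixed-point equation. It implies $\hat{\mathbb E}R_Y=0$, and hence the third condition. In the coordinates $dL=L^{1/2}HL^{1/2}$, the Jacobian at a fixed point is

$$H\mapsto H-\hat{\mathbb E}[P_YHP_Y]+KHK=H-T(H).\qquad\square$$

At a stable kernel, $K=\hat{\mathbb E}P_Y$. Therefore

$$\hat{\mathbb E}\|A_Y\|_F^2=v(K)\le\bar s,\qquad\hat{\mathbb E}(\operatorname{tr}A_Y)^2=\sigma^2.\tag{2.5}$$

Testing $T\succeq0$ on $xy^\top+yx^\top$ shows that

$$q(x,y):=\hat{\mathbb E}\big[(x^\top A_Yx)(y^\top A_Yy)+(x^\top A_Yy)^2\big]\ge0.\tag{2.6}$$

By (2.5), the $N^2$ nonnegative numbers $q(e_i,e_j)$ sum to only $\sigma^2+v(K)$.

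### 2.1 Degeneracy analysis

**Theorem 2.2.** *Suppose that the training data contain $m\ge2$ distinct sets. Every stable kernel satisfies*

$$v(K)\le\frac{m-1}2+\frac\sigma2\sqrt{m-1}.\tag{2.7}$$

*Every interior stable kernel also satisfies*

$$\operatorname{cond}(L)\ge\frac{|\hat\Sigma|_1}{\sigma^2+2\bar s}.\tag{2.8}$$

Both right-hand sides can be computed from the data before any fitting. We derive (2.8) from a lemma about a part of the spectrum, which will be used again in Section 3. For an orthogonal projection $\Pi$ commuting with $K$, put

$$f_{K,\Pi}(Y)=\operatorname{diag}\big(\Pi(I-K)R_YK\Pi\big)\in\mathbb R^N.$$

**Lemma 2.3.** *Let $K$ be stable. Suppose that on the range of $\Pi$, the operator $L=K(I-K)^{-1}$ is defined and has spectrum in $[\ell,\rho\ell]$, where $\ell>0$. Then*

$$\big|\widehat{\operatorname{Cov}}(f_{K,\Pi})\big|_1\le\rho\,(\sigma^2+2v(K)).$$

*Proof.* Let $a_i=L^{1/2}\Pi e_i$, $b_i=L^{-1/2}\Pi e_i$ and $B_{ij}=b_i^\top A_Ya_j$. The diagonal of $B$ is $f_{K,\Pi}(Y)$, and $\hat{\mathbb E}B=0$. Apply the Cauchy–Schwarz inequality for $T$ to the matrices $a_ia_j^\top+a_ja_i^\top$ and $b_ib_j^\top+b_jb_i^\top$. It gives

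$$\big|\hat{\mathbb E}[B_{ii}B_{jj}+B_{ij}B_{ji}]\big|\le\sqrt{q(a_i,a_j)\,q(b_i,b_j)}.\tag{2.9}$$

By (2.6), $q$ is a positive semidefinite quadratic form in each argument. Since $\sum_ia_ia_i^\top\preceq\rho\ell I$ and $\sum_ib_ib_i^\top\preceq\ell^{-1}I$, we have

$$\sum_{i,j}q(a_i,a_j)\le(\rho\ell)^2(\sigma^2+v),\qquad\sum_{i,j}q(b_i,b_j)\le\ell^{-2}(\sigma^2+v).$$

The right-hand sides of (2.9) therefore sum to at most $\rho(\sigma^2+v)$. Finally, $\hat{\mathbb E}\sum_{i,j}|B_{ij}B_{ji}|\le\hat{\mathbb E}\|B\|_F^2\le\rho v$. $\square$

*Proof of Theorem 2.2.* For $\Pi=I$, equation (2.1) gives $f_{K,I}(Y)=x_Y-\operatorname{diag}K$. So (2.8) follows from Lemma 2.3 and $v\le\bar s$.

For (2.7), fix a training set $Y'$. Sum (2.6) with $x$ running over an orthonormal basis of the range of $P_{Y'}$ and $y$ over one of its kernel. With $\alpha=\operatorname{tr}A_Y$ and $\beta=\operatorname{tr}(A_YP_{Y'})$, we get

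$$0\le\hat{\mathbb E}_Y\big[\beta(\alpha-\beta)+\|P_{Y'}A_Y(I-P_{Y'})\|_F^2\big]\le\frac{\sigma^2}4+\frac v2-\hat{\mathbb E}_Y(\beta-\alpha/2)^2.$$

Now average over $Y'$. For fixed $Y$, the average of $(\beta-\alpha/2)^2$ is at least the variance of $\beta$, which is $\hat{\mathbb E}_{Y'}\langle A_Y,A_{Y'}\rangle^2$. The empirical covariance operator of the matrices $A_Y$ has trace $v$ and rank at most $m-1$. Hence the trace of its square satisfies

$$\frac{v^2}{m-1}\le\hat{\mathbb E}_Y\hat{\mathbb E}_{Y'}\langle A_Y,A_{Y'}\rangle^2\le\frac{\sigma^2}4+\frac v2.$$

Solving this quadratic inequality gives (2.7). $\square$

Both bounds are asymptotically attained. Take a Hadamard matrix of order $m$ whose first row and column consist of ones. Delete the first column, repeat each other column $p$ times, and read each row as the set of its $+1$ entries. Mix the uniform distribution on these sets with a small rational mass $\epsilon$ on the full set.

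All entries of $\hat\Sigma$ are then positive. At the fixed point $K=\frac{1+\epsilon}2I$, the operator $T$ is entrywise multiplication by $\hat\Sigma$, so $K$ is a strict local maximum. As $\epsilon\to0$, we have $v\to p(m-1)/4$ and $|\hat\Sigma|_1=\sigma^2\to p^2(m-1)/4$. Letting $p\to\infty$, the ratio of the two sides tends to $1$ in both (2.7) and (2.8).

### 2.2 Behavior of the iterates

The bound (2.8) also applies to the iterates themselves, whether or not they converge.

**Theorem 2.4.** *Suppose that the training sets are not all equal. For Lebesgue-almost every $L_0\succ0$, every positive definite accumulation point of (1.2) is stable, and*

$$\liminf_{k\to\infty}\operatorname{cond}(L_k)\ge\frac{|\hat\Sigma|_1}{\sigma^2+2\bar s}.$$

*Proof.* We use the decomposition from the proof of Mariet and Sra (2015, Theorem 2.2). With $S=L^{-1}$, it reads $\phi=\log\det S+h(S)$, where $h$ is the sum of a convex function and $-\log\det(I+S)$. The update is $L'=-\nabla h(S)$. Since $\nabla^2h\succ0$, the Picard map has an invertible Jacobian everywhere.

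Put $D=L^{1/2}\Delta L^{1/2}=\hat{\mathbb E}P_Y-K$, so that $-I\prec D\prec I$. Convexity of $h$ gives

$$\phi(L')-\phi(L)\ge\operatorname{tr}D-\log\det(I+D)\ge\tfrac14\|D\|_F^2.$$

Near any positive definite point, the gain is thus at least a constant times $\|\nabla\phi(L)\|_F\|L'-L\|_F$, and it is zero only if $L'=L$. For an analytic objective, an ascending sequence with these properties near one of its accumulation points converges to that point. This is the Łojasiewicz argument of Absil et al. (2005).

For a $C^1$ map with everywhere invertible Jacobian, only a null set of starts can converge to fixed points with a Jacobian eigenvalue of modulus greater than $1$ (Lee et al., 2019). Proposition 2.1 now gives the first assertion.

Finally, $0<\bar s<N$ and

$$\phi(L_0)\le\phi(L_k)\le\bar s\log\lambda_{\max}(L_k)-N\log(1+\lambda_{\min}(L_k)).$$

So a subsequence with bounded condition number stays in a compact subset of the positive definite cone. Apply (2.8) to its accumulation points. $\square$

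## 3 Results for sampled data

Fix $\delta,\eta\in(0,\frac12)$. Let the training sets be independent draws from $\mu=\mathcal P_{K^*}$, where $\delta I\preceq K^*\preceq(1-\delta)I$. Call an eigenvalue *extreme* if it lies outside $[\eta,1-\eta]$. Here $\eta$ may be much smaller than $\delta$.

Constants $c,C>0$ depend only on $\delta$ and $\eta$, and may change from line to line. "With high probability" means with probability tending to $1$ as $N\to\infty$.

**Theorem 3.1.**

*(a) If $n=o(N)$, then with high probability every stable kernel has $v(K)=o(N)$. All but $o(N)$ of its eigenvalues are extreme, and $\mathcal P_K$ is at total variation distance $1-o(1)$ from $\mu$.*

*(b) There is $\theta=\theta(\delta,\eta)>0$ such that, if $n\le\theta N^2/\log N$, then with high probability every stable kernel has more than $\theta N/\log^2N$ extreme eigenvalues.*

*(c) For each $\varepsilon>0$ there is $c'=c'(\delta,\varepsilon)>0$ such that, for $n,N\ge1/c'$, the following holds with probability at least $1-\varepsilon$. Every interior stable kernel has $\operatorname{cond}(L)\ge c'N/\sqrt n$, and $\liminf_k\operatorname{cond}(L_k)\ge c'N/\sqrt n$ for almost every $L_0$.*

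Proposition A.1 shows that the conclusion of (b) can fail once $n\ge N^2\log^6N$.

Part (b) takes the most work. If there are only $r$ extreme eigenvalues, then $f_{K,\Pi}$ differs from $x_Y$ by the diagonal of a matrix of rank $O(r)$, up to a constant vector. Lemma 2.3 forces this difference to cancel the sampling noise. We will show that it fluctuates too little to do so, even though $K$ depends on the data.

### 3.1 Sampling noise

Write $\mathbb E$ for expectation under $\mu$, and $Y^j$ for $Y$ with the membership of $j$ reversed. Put $d=x_Y-\mathbb Ex_Y$ and $\Sigma=\mathbb E\,dd^\top$. The ratio $\mu(Y\cup\{j\})/\mu(Y\setminus\{j\})$ is a Schur complement in a principal submatrix of $L^*$, so $\mu(Y)\le C\mu(Y^j)$. We use two known facts about $\mu$.

First, its Glauber dynamics has modified log-Sobolev constant at least $1/(N(1+\max_iL^*_{ii}))$ (Chen et al., 2025, §5.4). For every real function $F$, this gives

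$$\operatorname{Ent}(e^F)\le C\sum_j\mathbb E\operatorname{Cov}\big(F,e^F\mid Y\setminus\{j\}\big)\le C\,\mathbb E\Big[e^{F(Y)}\sum_j\big(F(Y)-F(Y^j)\big)_+^2\Big].\tag{3.1}$$

Herbst's argument (Boucheron et al., 2013) converts a bound $\operatorname{Ent}(e^{\lambda F})\le V\lambda^2\mathbb Ee^{\lambda F}$ on $[0,\lambda_0]$ into $\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le V\lambda^2$ on the same interval. In particular, $\langle g,d\rangle$ is sub-Gaussian with variance proxy $C\|g\|^2$, and $\|\Sigma\|\le C$.

Second, $\mu$ is strongly Rayleigh (Borcea et al., 2009), so it has the stochastic covering property (Pemantle and Peres, 2014). Given the first $j-1$ coordinates, the laws obtained by setting coordinate $j$ to $0$ or to $1$ can therefore be coupled to differ in at most one further coordinate. Suppose that a vector-valued $F$ satisfies $|F(Y)-F(Y^j)|_1\le b$ for all $Y$ and $j$. Its Doob martingale increments then have $\ell_1$ norm at most $2b$. Summing their covariance matrices gives

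$$|\operatorname{Cov}(F)|_1\le4b^2N.\tag{3.2}$$

The normalized sampling noise is $\Xi=\sqrt n\,(\hat{\mathbb E}\,dd^\top-\Sigma)$.

**Lemma 3.2.** *For every $n$, with high probability $\|\Xi\|_F^2\ge cN^2$ and $n\sigma^2\le CN(n+\log N)$. If $c_0N\le n\le N^2$, then also, with constants depending on $c_0$,*

$$\|\Xi\|\le C\sqrt N,\qquad|\Xi|_\infty\le C\sqrt{\log N},\tag{3.3}$$

$$\max_{t\le n}|\Xi\,d(Y_t)|_\infty\le C\sqrt{N\log N},\qquad\|\hat{\mathbb E}d\|^2\le C\log N.\tag{3.4}$$

*Proof.* Let $d_t=d(Y_t)$ and $Z_t=d_td_t^\top-\Sigma$. Then $\|Z_t\|_F\ge\delta^2N-C\sqrt N$. In $\|\Xi\|_F^2=\frac1n\sum_{s,t}\langle Z_s,Z_t\rangle$, the part with $s\ne t$ has mean zero and variance at most

$$2\,\mathbb E\langle Z_1,Z_2\rangle^2\le2\,\mathbb E\langle d_1,d_2\rangle^4\le CN^2.$$

Chebyshev's inequality gives the lower bound on $\|\Xi\|_F^2$. The bound on $n\sigma^2$ follows from $\mathbb E\exp(c\langle\mathbf1,d\rangle^2/N)\le2$ and Markov's inequality.

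For sub-Gaussian vectors, $\|\hat{\mathbb E}dd^\top-\Sigma\|\le C(\sqrt{N/n}+N/n)$ with probability at least $1-2e^{-N}$ (Vershynin, 2012, Remark 5.40). This bounds $\|\Xi\|$. Hoeffding's inequality, applied entrywise, bounds $|\Xi|_\infty$ and $\|\hat{\mathbb E}d\|$.

The matrix $\Xi^{(t)}=\Xi-Z_t/\sqrt n$ is independent of $d_t$, and has norm $O(\sqrt N)$ whenever $\Xi$ does. Given such a value of $\Xi^{(t)}$, the entries of $\Xi^{(t)}d_t$ are sub-Gaussian with proxy $CN$. Also $|Z_td_t|_\infty/\sqrt n\le C\sqrt N$. A union bound over the $nN$ entries completes the proof. $\square$

### 3.2 Kernels with few extreme eigenvalues

Let $r\ge1$. Call $(K,\Pi)$ *admissible* if $K$ is interior, $\Pi$ is an orthogonal projection of corank at most $r$ commuting with $K$, and $K$ has no extreme eigenvalue on the range of $\Pi$. For such a pair, let $u(Y)$ be $x_Y-f_{K,\Pi}(Y)$ minus its mean under $\mu$. The next bounds hold however close the remaining eigenvalues are to $0$ or $1$.

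**Lemma 3.3.** *For an admissible pair and every $Y$, we have $|u(Y)|_\infty\le C$ and $|u(Y)|_1\le Cr$. Moreover, there are numbers $\gamma_j(Y)\in[0,C]$ such that*

$$\sum_j\gamma_j(Y)\le Cr,\qquad|u(Y)-u(Y^j)|_1^2\le\gamma_j(Y)+\gamma_j(Y^j).$$

*Proof.* Let $\tilde L=L\Pi+(I-\Pi)$, and mark its associated matrices with tildes. The kernel $\tilde K$ has no extreme eigenvalue. Hence the map $\mathcal D(X)=\operatorname{diag}(\tilde L^{-1/2}X\tilde L^{1/2})$ satisfies $|\mathcal D(X)|_\infty\le C\|X\|$ and $|\mathcal D(X)|_1\le C\|X\|_*$. By (2.1), $u$ is the centered version of $\mathcal D(\tilde P_Y-\Pi P_Y\Pi)$.

The ranges of $P_Y$ and $\tilde P_Y$ have dimension $|Y|$. Both contain $L^{1/2}(\mathbb R^Y\cap\operatorname{ran}\Pi)$, which has dimension at least $|Y|-r$. Thus $\|\tilde P_Y-P_Y\|_*\le2r$. Since also $\|P_Y-\Pi P_Y\Pi\|_*\le2r$, the first two bounds follow.

Adding an item enlarges each range by one dimension. So there are unit vectors $w_j,\tilde w_j$, depending only on the pair $\{Y,Y^j\}$, such that

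$$P_{Y\cup\{j\}}-P_{Y\setminus\{j\}}=w_jw_j^\top,\qquad\tilde P_{Y\cup\{j\}}-\tilde P_{Y\setminus\{j\}}=\tilde w_j\tilde w_j^\top.$$

Choose their signs so that $\langle w_j,\tilde w_j\rangle\ge0$. By the Sherman–Morrison formula, $\tilde w_j$ is proportional to column $j$ of $\tilde W^{1/2}\tilde R_Y$. This matrix has condition number at most $C$, by (2.3) and $\|\tilde R_Y^{-1}\|\le1$. For each fixed $Y$, it follows that $\sum_j\tilde w_j\tilde w_j^\top\preceq CI$. The numbers

$$\gamma_j(Y)=|\tilde w_j^\top(\tilde P_Y-P_Y)\tilde w_j|+\|(I-\Pi)\tilde w_j\|^2$$

therefore lie in $[0,2]$ and sum to at most $Cr$. Furthermore,

$$\tfrac12\|w_j-\tilde w_j\|^2\le1-\langle w_j,\tilde w_j\rangle^2=\tilde w_j^\top(\tilde w_j\tilde w_j^\top-w_jw_j^\top)\tilde w_j\le\gamma_j(Y)+\gamma_j(Y^j).$$

Finally,

$$|u(Y)-u(Y^j)|_1\le C\|\tilde w_j\tilde w_j^\top-\Pi w_jw_j^\top\Pi\|_*\le C\big(\|w_j-\tilde w_j\|+\|(I-\Pi)\tilde w_j\|\big).$$

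Multiplying the $\gamma_j$ by a constant proves the lemma. $\square$

These estimates give concentration with variance of order $r$, where bounded differences alone would give order $N$.

**Lemma 3.4.** *Let $\Psi(u,d)$ be $M$-Lipschitz in $u$ for the $\ell_1$ norm. Suppose it is also convex and $M\sqrt r$-Lipschitz in $d$ for the Euclidean norm. For an admissible pair, $F(Y)=\Psi(u(Y),d(Y))$ satisfies*

$$\log\mathbb Ee^{\lambda(F-\mathbb EF)}\le C\lambda^2M^2r\qquad(0\le\lambda\le1/M).$$

*Proof.* Scale so that $M=1$. Let $g(Y)$ be a subgradient of $\Psi(u(Y),\cdot)$ at $d(Y)$, so that $\|g(Y)\|^2\le r$. Put $\omega_j=|u(Y)-u(Y^j)|_1\le C$. Changing first $d$ and then $u$ gives

$$t_j:=(F(Y)-F(Y^j))_+\le|g_j(Y)|+\omega_j.$$

If $|g_j(Y)|\ge\omega_j$, then $t_j^2\le4g_j(Y)^2$. Otherwise $t_j\le2\omega_j\le C$, and so $e^{\lambda F(Y)}\le Ce^{\lambda F(Y^j)}$. In both cases, Lemma 3.3 yields

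$$t_j^2e^{\lambda F(Y)}\le4\big(g_j(Y)^2+\gamma_j(Y)\big)e^{\lambda F(Y)}+C\gamma_j(Y^j)e^{\lambda F(Y^j)}.$$

Take expectations, use $\mu(Y)\le C\mu(Y^j)$ in the last term, and sum over $j$. By (3.1), $\operatorname{Ent}(e^{\lambda F})\le C\lambda^2r\,\mathbb Ee^{\lambda F}$. Herbst's argument finishes the proof. $\square$

### 3.3 Proof of Theorem 3.1

**Part (a).** Theorem 2.2 and Lemma 3.2 give

$$v(K)\le n/2+C\sqrt{N(n+\log N)}\tag{3.5}$$

for all stable kernels. (If the training sets all coincide, then $v(K)=0$ by (2.4) and (2.5).) Each non-extreme eigenvalue contributes at least $\eta(1-\eta)$ to $v(K)$.

When $v(K)=o(N)$, the size $|Y|$ concentrates under $\mathcal P_K$ in an interval of length $o(\sqrt N)$. Under $\mu$, the size is a Bernoulli sum of variance at least $\delta(1-\delta)N$. By the central limit theorem, every such interval then has probability $o(1)$.

**Part (b).** By (3.5), there is $c_0=c_0(\delta,\eta)>0$ such that at least half the eigenvalues are extreme when $n\le c_0N$. So assume $c_0N\le n\le\theta N^2/\log N$, and work on the event of Lemma 3.2. Put

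$$r=\lfloor\theta N/\log^2N\rfloor,\qquad\Lambda=N^2\log N,\qquad\tau=\sqrt{r\Lambda/n}.$$

No constant below depends on $\theta\in(0,1)$, and $N$ is large in terms of $\theta$. Suppose that a stable kernel $K$ has at most $r$ extreme eigenvalues. Let $\Pi$ project onto its remaining eigenspaces.

*Step 1: moving off the boundary.* Clip the eigenvalues of $K$ to $[\epsilon,1-\epsilon]$, where $\epsilon=N^{-2}$, and call the result $K'$. The pair $(K',\Pi)$ is admissible. Write $f=f_{K,\Pi}$ and $f'=f_{K',\Pi}$. We have $K'\Pi=K\Pi$ and $R'_Y-R_Y=R'_Y(K-K')R_Y$. On each training set, (2.3) therefore gives

$$\|f'-f\|\le C\,\|W'^{1/2}R'_Y\|\;\epsilon\;\|R_YW^{1/2}\|_F\le C\sqrt\epsilon\,\|R_YW^{1/2}\|_F.$$

The third condition in (2.4) implies $\hat{\mathbb E}\|f'-f\|^2\le C\epsilon N$, and (2.5) implies $\hat{\mathbb E}\|f\|^2\le CN$. Since $|ab^\top|_1\le N\|a\|\|b\|$, the two empirical covariance matrices differ by at most $CN^2\sqrt\epsilon=CN$ in $|\cdot|_1$. Lemma 2.3 and $\sigma^2\le CN$ now give

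$$|\widehat{\operatorname{Cov}}(f')|_1\le CN.\tag{3.6}$$

*Step 2: decomposing the noise.* Let $u$ belong to $(K',\Pi)$, so that $f'-\mathbb Ef'=d-u$. For a symmetric matrix $X$, define

$$Q_X(u,d)=d^\top Xd-(d-u)^\top X(d-u)=2u^\top Xd-u^\top Xu.$$

Here and below, $\mathbb E$ averages over a fresh set $Y$, with $K'$, $\Pi$ and $\Xi$ held fixed. With $z=\hat{\mathbb E}(d-u)$, we have

$$\frac{\|\Xi\|_F^2}{\sqrt n}=(\hat{\mathbb E}-\mathbb E)Q_\Xi+\big\langle\Xi,\widehat{\operatorname{Cov}}(f')-\operatorname{Cov}(f')\big\rangle+z^\top\Xi z.\tag{3.7}$$

By Lemma 3.3 and (3.2), $|\operatorname{Cov}(f')|_1\le CN$. Together with (3.3) and (3.6), this bounds the middle term by $CN\sqrt{\log N}$.

*Step 3: a uniform estimate.* We claim that, with high probability,

$$(\hat{\mathbb E}-\mathbb E)Q_\Xi\le C\tau\sqrt{N\log N},\qquad|\hat{\mathbb E}u|_1\le C\tau,\tag{3.8}$$

simultaneously for all admissible pairs with $\epsilon I\preceq K'\preceq(1-\epsilon)I$.

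First suppose that $\Lambda>rn$, so that $\tau>r$. On every training set, Lemma 3.3, (3.3) and (3.4) give $|u|_1\le Cr$ and $|Q_\Xi|\le Cr\sqrt{N\log N}$. Also

$$|\mathbb EQ_\Xi|=|\langle\Xi,\Sigma-\operatorname{Cov}(f')\rangle|\le CN\sqrt{\log N}.$$

Since $r\ge\sqrt N$, the claim follows in this case.

Now suppose that $\Lambda\le rn$. Consider all triples $(K',\Pi,X)$ in which the pair is as above and $X$ satisfies the bounds (3.3). By (2.3), $u$ and $Q_X$ are $N^{O(1)}$-Lipschitz functions of the triple, uniformly in $Y$. The triples lie in a ball of radius $N^{O(1)}$ in dimension $3N^2$. Hence a deterministic net of $e^{C\Lambda}$ such triples approximates $Q_X$, and $u$ in $\ell_1$, to within $1$ at every $Y$. It suffices to prove (3.8) on this net, with $X$ in place of $\Xi$.

Fix a triple in the net. Let $\mathcal B=\{w:|w|_\infty\le C,\ |w|_1\le Cr\}$, with the constants of Lemma 3.3. Put $M=C_1\sqrt{N\log N}$ for a large constant $C_1$, and form the Lipschitz envelope

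$$\Psi(u,d)=\max_{w\in\mathcal B}\big\{Q_X(w,d)-M|u-w|_1\big\}.$$

This function is $M$-Lipschitz in $u$. As a function of $d$, it is a maximum of affine functions with slopes of norm $2\|Xw\|\le C\sqrt{Nr}\le M\sqrt r$. So Lemma 3.4 applies to it.

For $u\in\mathcal B$ we have $\Psi\ge Q_X$. Moreover, for $w\in\mathcal B$,

$$\begin{aligned}Q_X(w,d)-Q_X(u,d)&=2(w-u)^\top X(d-u)-(w-u)^\top X(w-u)\\&\le\big(2|X(d-u)|_\infty+C\sqrt N\big)\,|w-u|_1.\end{aligned}$$

Thus $\Psi=Q_X$ whenever $|X(d-u)|_\infty\le M/4$.

At $\lambda=\sqrt{\log N/N}$, each entry of $\pm Xd$ and $\pm Xu$ has log-moment generating function at most $C\log N$. For $Xd$, this follows from sub-Gaussianity. For $Xu$, it follows from Lemma 3.4 with Lipschitz constant $C\sqrt{\log N}$, because $r\log N\le N$. If $C_1$ is large, then $\Psi=Q_X$ outside a set of $\mu$-measure $N^{-3}$. Since $0\le\Psi-Q_X\le CN^{3/2}$ at every $Y$, we obtain $\mathbb E\Psi\le\mathbb EQ_X+1$.

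Apply Lemma 3.4 to the $n$ independent observations, with $\lambda=M^{-1}\sqrt{\Lambda/(rn)}\le M^{-1}$. Markov's inequality gives

$$\Pr\big[(\hat{\mathbb E}-\mathbb E)\Psi>C_2M\tau\big]\le e^{(C-C_2)\Lambda}.$$

The same bound, with $M=1$, holds for each function $\langle\zeta,u\rangle$ with $\zeta\in\{\pm1\}^N$. For large $C_2$, a union bound over the net and over $\zeta$ proves (3.8).

*Step 4: conclusion.* By (3.3), (3.4), (3.8) and $|u|_\infty\le C$,

$$z^\top\Xi z\le C\sqrt N\big(\|\hat{\mathbb E}d\|^2+|\hat{\mathbb E}u|_1\big)\le C\tau\sqrt N,$$

where we used $\tau\ge\log N$. Substituting into (3.7) gives

$$\frac{cN^2}{\sqrt n}\le C\tau\sqrt{N\log N}+CN\sqrt{\log N}\le C\sqrt\theta\,\frac{N^2}{\sqrt n}.$$

For small $\theta$ this is a contradiction, which proves (b).

**Part (c).** In this part, constants depend on $\delta$ and $\varepsilon$. Write

$$\hat\Sigma=\Sigma+\Xi/\sqrt n-(\hat{\mathbb E}d)(\hat{\mathbb E}d)^\top.$$

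Markov's inequality and Lemma 3.2 show that, for large $N$ and with probability at least $1-\varepsilon$,

$$|\Xi|_4^4\le CN^2,\qquad|\hat{\mathbb E}d|_1^2\le CN^2/n,\qquad\sigma^2\le CN,\qquad|\Xi|_2^2\ge cN^2.$$

Hölder's inequality gives $|\Xi|_1\ge|\Xi|_2^3/|\Xi|_4^2\ge cN^2$. Since $|\Sigma|_1\le4N$, we get $|\hat\Sigma|_1\ge cN^2/\sqrt n-4N$ for large $n$. Theorems 2.2 and 2.4 then give the lower bound $cN/\sqrt n-C$. Condition numbers are at least $1$, so the additive constant can be removed by decreasing $c$. $\square$

## 4 Conclusions and future work

We used the stability of the Picard map to constrain all local maxima of the DPP likelihood at once. Below roughly $N^2$ samples, extreme eigenvalues are a property of the likelihood, so changing the optimizer cannot remove them. In this range, a well-conditioned estimate cannot be a local maximum. It has to come from some other device, such as a constraint, a penalty or early stopping.

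Two questions remain. We prove that almost all eigenvalues are extreme only for $n=o(N)$, and we do not know whether this persists for all $n=o(N^2)$. Our bounds also concern closeness to $0$ and $1$. It would be useful to know when eigenvalues must equal these values exactly.

## A Sharpness of the sample size

The following bound uses the standard covering argument for maximum likelihood (see Wong and Shen, 1995).

**Proposition A.1.** *Let $K^*=\frac12I$ and $n\ge N$. With high probability, every global maximizer of (1.1) satisfies*

$$\|K-\tfrac12I\|_F^2\le CN^2\sqrt{(\log n)/n}.$$

*In particular, it has $o(N/\log^2N)$ extreme eigenvalues when $n\ge N^2\log^6N$.*

*Proof.* Let $\epsilon=1/(nN)$ and $K_\epsilon=(1-2\epsilon)K+\epsilon I$. Comparing inclusion probabilities shows that $\mathcal P_{K_\epsilon}$ arises from $\mathcal P_K$ by flipping each coordinate independently with probability $\epsilon$. Hence $\mathcal P_{K_\epsilon}\ge(1-\epsilon)^N\mathcal P_K$.

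On the set $\epsilon I\preceq K\preceq(1-\epsilon)I$, each function $\log\mathcal P_K(Y)$ is $N/\epsilon$-Lipschitz in operator norm, by (2.3). Take an $\epsilon^2$-net of this set, of size $e^{CN^2\log n}$. Every global maximizer $K$ is then within $2\epsilon$ of a net point $K'$ such that

$$\prod_{t=1}^n\frac{\mathcal P_{K'}(Y_t)}{\mu(Y_t)}\ge e^{-3}.$$

Put $d_H^2=\sum_Y\big(\sqrt{\mathcal P_{K'}(Y)}-\sqrt{\mu(Y)}\big)^2$. For fixed $K'$, Markov's inequality for the square root of the product bounds the probability of this event by $e^{3/2-nd_H^2/2}$. A union bound gives $d_H^2\le CN^2(\log n)/n$ with high probability.

For two independent draws from any DPP, the statistic $\frac12(|Y|-|Y'|)^2$ has mean $v$ and second moment at most $CN^2$. The Hellinger distance between the two laws of the pair is at most $\sqrt2\,d_H$. By Cauchy–Schwarz,

$$\|K'-\tfrac12I\|_F^2=v(\tfrac12I)-v(K')\le CNd_H.$$

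Since $\|K-K'\|_F\le2\epsilon\sqrt N$, the stated bound follows. Each extreme eigenvalue contributes at least $(\frac12-\eta)^2$ to $\|K-\frac12I\|_F^2$, which gives the last assertion. $\square$
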